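# Optimal Ordered Tree Patterns in Polynomial Time on Data of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

XML documents, Web pages and parse trees are commonly modeled as labeled ordered trees. The algorithm FREQT of Asai *et al.* [3] lists the tree patterns that are frequent in such data, at polynomial cost per pattern. Its authors proposed this as a step toward *optimal pattern discovery*, which asks for the pattern that scores best under a measure such as entropy or classification error. However, one long pattern can have exponentially many subpatterns, and the optimization problem is NP-hard when the pattern size is unbounded [1, 21].

Such a measure sees a pattern only through its *occurrence set*, the set of data nodes at which the pattern occurs. It is therefore natural to ask whether an algorithm can pay for the distinct occurrence sets instead of the patterns. For itemsets this is possible, because each occurrence set has a unique closed itemset. Ordered trees have no such closure operation, and one occurrence set may have exponentially many closed patterns.

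In this paper, we answer the question for ordered trees. Suppose that the data tree has $n$ nodes, each with at most $b$ children. The *join* of two patterns with the same root label concatenates their lists of subtrees. Let $m$ be the number, and $d$ the Vapnik–Chervonenkis (VC) dimension, of the occurrence sets of joins of two frequent patterns. Without a frequency threshold, these are simply the occurrence sets of all patterns, up to the empty set.

We present a deterministic algorithm CLASST that lists the occurrence sets of the frequent patterns. It also counts the patterns of each size that have each set, and retrieves any of them on request. Its running time is polynomial in $n$ and $m(b+1)^d$, with no restriction on pattern size, depth or labels. This has three consequences.

- An optimal frequent pattern, for any efficiently computable score of the occurrence set and the size, can be found in time $n^{O(d+1)}$. So can the exact number of frequent patterns.
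- Without a frequency threshold, all distinct occurrence sets can be listed in output-quasi-polynomial time $n^{O(1)}m^{O(\log(b+2))}$.
- On any domain of trees closed under passing to the subtree below a node, tree patterns are agnostically PAC learnable in polynomial time whenever their VC dimension is finite.

Our method stores the candidates of each level as a product of matrices and removes their linear dependencies. The main step is to show that the dimension left over is controlled by $d$, even when exponentially many candidates behave differently under further expansion.

We also prove lower bounds. Under the Exponential Time Hypothesis (ETH), the exponent $O(d)$ cannot be replaced by $o(d)$, and the logarithmic exponent in the output-sensitive bound is necessary. The problem is NP-hard at constant VC dimension if the dimension is measured on the candidates of FREQT instead of the joins, or if the order of siblings is ignored.

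### 1.1 Related Works

Exact methods for optimal sequence and tree patterns [1, 13, 20] combine enumeration with branch-and-bound pruning, as Morishita and Sese [22] did for itemsets. Their worst-case time is exponential in the pattern size. Even for itemsets, counting the frequent patterns is #P-hard [11].

Closed frequent itemsets can be listed in output-polynomial time [27]. So can closed frequent attribute trees, in which siblings have distinct labels [2]. Buzzega *et al.* [7] showed that this fails for sequences unless P = NP, and Komoto, Kurita and Ono [19] proved related hardness results for ordered trees of height two. Belfodil, Kuznetsov and Kaytoue [4] raised the problem of enumerating occurrence sets, which they call extents, for pattern languages without a closure operation. We know of no earlier output-quasi-polynomial algorithm for that problem on ordered trees or on subsequences.

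Our tools come from two sources. The first is the linear-algebraic proof of the Sauer–Shelah lemma [9, 25], which we recall as Lemma 2. The second is the minimization of weighted automata [8, 23, 24], which we recall as Lemma 4.

The closest uses of similar ideas are the following. Stearns and Hunt [26] decided containment for automata of bounded ambiguity by counting. Kiefer and Widdershoven [17] studied Boolean operations on 0/1-valued weighted automata and removed bounded ambiguity by inclusion–exclusion. Goaoc *et al.* [10] constructed short inclusion–exclusion formulas from a given Venn diagram, and Kahn, Linial and Samorodnitsky [15] studied what small intersections determine. In our problem the Venn diagram is unknown, and only its part near the frequent patterns is assumed to be simple.

### 1.2 Organization

Section 2 gives the definitions and states the problem. Section 3 describes and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 concludes.

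## 2 Preliminaries

We write $\#A$ for the cardinality of a set $A$. The expression $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

### 2.1 Ordered Trees and Their Occurrences

We use the model of [3]. The tree $\ell(T_1,\dots,T_q)$, with $q\ge0$, has a root labeled $\ell$ and the subtrees $T_1,\dots,T_q$ from left to right. Isomorphic trees are identified. The *size* $|T|$ is the number of nodes, and the *depth* is the number of nodes on a longest path from the root.

Fix a *data tree* $D$ with node set $V$. Let $n=\#V$, let $b$ be the maximum number of children of a node, and let $V_\ell$ be the set of nodes labeled $\ell$. A pattern $T$ *occurs at* $v$ if some injection from $T$ into $D$ sends the root to $v$ and preserves labels, the parent relation and the order of siblings. The set of such nodes $v$ is the *occurrence set* $Occ(T)$. Equivalently,

$$Occ(\ell(T_1,\dots,T_q))=\{v\in V_\ell \mid v \text{ has children } v_1<\dots<v_q \text{ with } v_i\in Occ(T_i)\}.\tag{1}$$

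Given a minimum support $0<\sigma\le1$, a set $X\subseteq V$ is *frequent* if $\#X\ge\sigma n$. A pattern is frequent if its occurrence set is. Let $\mathcal F$ be the set of frequent patterns, which we assume to be nonempty, and let $\mathcal C=\{Occ(T)\mid T\in\mathcal F\}$. The choice $\sigma=1/n$ imposes no threshold.

**Lemma 1.** *If $T=\ell(T_1,\dots,T_q)$ is frequent, then so is each $T_i$, and so is each pattern obtained from $T$ by removing some of the $T_i$. Moreover, $|T|\le n$ and $\#\mathcal F<2^n$.*

**Proof.** Every node of $Occ(T)$ has a child in $Occ(T_i)$, and different nodes have different children. By (1), removing subtrees can only enlarge the occurrence set. Finally, a frequent pattern is isomorphic to the part of $D$ induced by some nonempty set of nodes. □

### 2.2 Joins and the VC Dimension

The *join* of $S=\ell(S_1,\dots,S_p)$ and $T=\ell(T_1,\dots,T_q)$ is $S\circ T=\ell(S_1,\dots,S_p,T_1,\dots,T_q)$. Define

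$$\mathcal J=\{Occ(S\circ T)\mid S,T\in\mathcal F\text{ have the same root label}\}.$$

Joining with a single node shows that $\mathcal C\subseteq\mathcal J$. If $\sigma=1/n$, then also $\mathcal J\subseteq\mathcal C\cup\{\emptyset\}$.

A family of sets *shatters* a set $Z$ if every subset of $Z$ is a *trace* $X\cap Z$ of some member $X$. Its *VC dimension* is the largest size of a shattered set. Throughout, $m=\#\mathcal J$, $d$ is the VC dimension of $\mathcal J$, and

$$\rho=m(b+1)^d .$$

Clearly $2^d\le m$. For $Z\subseteq V$, let $\chi_Z$ be the function on $\mathcal J$ given by $\chi_Z(X)=[Z\subseteq X]$.

**Lemma 2** ([9, 25])**.** *Let $K$ be a field. There is a family $\mathcal B$ of $m$ subsets of $V$, each of size at most $d$, such that the functions $\chi_Z$ with $Z\in\mathcal B$ form a basis of the functions from $\mathcal J$ to $K$. In particular, $m\le(n+1)^d$.*

**Proof.** For $R\subseteq Z$, inclusion–exclusion gives

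$$[X\cap Z=R]=\sum_{R\subseteq Z'\subseteq Z}(-1)^{\#(Z'\setminus R)}\chi_{Z'}(X).$$

Taking $Z=V$ shows that the functions $\chi_{Z'}$ span the whole space. If $\#Z>d$, then for some $R$ the left side vanishes on $\mathcal J$. Hence $\chi_Z$ is a combination of functions $\chi_{Z'}$ with $Z'\subsetneq Z$. By induction, the functions with $\#Z\le d$ span the space, and we choose a basis among them. □

### 2.3 Problem Statement

Let $N(X,k)$ be the number of patterns of size $k$ whose occurrence set is $X$.

> **Occurrence Class Discovery Problem**
> Given $D$ and $\sigma$, compute $\mathcal C$ and the numbers $N(X,k)$ for all $X\in\mathcal C$ and $1\le k\le n$. Afterwards, answer any query $(X,k,i)$ with $1\le i\le N(X,k)$ by returning the $i$-th of these patterns in a fixed order.

A solution gives access to every frequent pattern, together with its occurrence set, without listing the patterns.

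## 3 Mining Algorithms

Fig. 1 shows the algorithm CLASST. A label $\ell$ is called frequent if $V_\ell$ is frequent. The algorithm is not given $\mathcal J$, $m$ or $d$.

> **Algorithm CLASST**
>
> *Input:* A data tree $D$ and a minimum support $\sigma$.
>
> *Output:* The family $\mathcal C$ and the numbers $N(X,k)$.
>
> 1. Set $\Gamma:=\emptyset$.
> 2. Repeat until $\Gamma$ does not change: call Expand-Words$(\ell,\Gamma)$ over $GF(2)$ for every frequent label $\ell$, and then replace $\Gamma$ by the family of all outputs of the returned tables.
> 3. For each of the first $n$ primes $p$ and every frequent label $\ell$, call Expand-Words$(\ell,\Gamma)$ over $GF(p)$ and store the result.
> 4. Compute the numbers $N(X,k)$ from equation (3) of Section 3.4. Return them with $\Gamma$.

**Figure 1.** *The algorithm for discovering all frequent occurrence classes*

Step 2 is the bottom-up subset construction for tree automata. Its difficulty is that the subtrees of a pattern form a sequence of up to $b$ known occurrence sets, so trying all sequences could take $m^b$ steps. The subprocedure Expand-Words avoids this search.

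### 3.1 Words of Occurrence Sets

Fix a frequent label $\ell$ and a family $\Gamma\subseteq\mathcal C$. We treat the members of $\Gamma$ as letters. For a word $w=a_1\cdots a_q$, put

$$O(w)=\{v\in V_\ell\mid v\text{ has children }v_1<\dots<v_q\text{ with }v_i\in a_i\}.$$

By (1), this is $Occ(\ell(T_1,\dots,T_q))$ for any patterns with $Occ(T_i)=a_i$. We call $w$ *frequent* if $O(w)$ is frequent. In particular, the empty word is frequent.

For $v\in V_\ell$, the *position* $pos_v(w)\in\{0,\dots,b,\infty\}$ is the least $j$ such that $v_1,\dots,v_q$ can be chosen among the first $j$ children of $v$. It is $\infty$ if $v\notin O(w)$. For $v\notin V_\ell$, all positions are $\infty$. Like the rightmost occurrences of [3], a position records only where the last part of a match lies.

**Lemma 3.** *Let $u,w$ be words and let $a$ be a letter.*

1. *If $uw$ is frequent, then so are $u$ and $w$.*
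2. *If $u$ and $w$ are frequent, then $O(uw)\in\mathcal J$.*
3. *$pos_v(ua)$ is the least $j>pos_v(u)$ such that the $j$-th child of $v$ lies in $a$, or $\infty$ if there is none.*

**Proof.** The first claim follows from $O(uw)\subseteq O(u)\cap O(w)$. For the second, choose a pattern for each letter. Then $u$ and $w$ give two frequent patterns whose join has occurrence set $O(uw)$. For the third, a match of $ua$ can end at the $j$-th child exactly when that child lies in $a$ and $u$ can be matched among the first $j-1$ children. □

Thus $pos_v$ is computed by a deterministic automaton with $b+2$ states. Let $M_v(a)$ be its 0/1 transition matrix for the letter $a$, acting on row vectors. Let $\Gamma_\ell$ be the set of letters that are frequent as one-letter words. Every frequent word has length at most $b$ and uses only letters of $\Gamma_\ell$.

### 3.2 Updating Linear Representations

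Fix a field $K$. A *table* of length $q$ is a function $g(w,Y)\in K$, where $w\in\Gamma_\ell^q$ and $Y\subseteq V$. A set $Y$ is an *output* of $g$ if $g(w,Y)\ne0$ for some $w$.

A *representation* of $g$ consists of $r_{i-1}\times r_i$ matrices $A_i(a)$, for $1\le i\le q$ and $a\in\Gamma_\ell$, and a matrix $B$ with $r_q$ rows. Here $r_0=1$. The columns $B_Y$ of $B$ are indexed by a family of sets that includes all outputs, and

$$g(a_1\cdots a_q,Y)=A_1(a_1)\cdots A_q(a_q)B_Y .$$

For $1\le i\le q$, the *cut matrix* $H_i$ has a row for each $u\in\Gamma_\ell^i$ and a column for each pair $(w,Y)$ with $w\in\Gamma_\ell^{q-i}$. Its entries are $g(uw,Y)$. Cut matrices are used only in the analysis.

**Lemma 4** (cf. [8, 23, 24])**.** *There is a procedure* Reduce *that uses polynomially many field operations and turns a representation of $g$ into one in which $r_i=\operatorname{rank}H_i$ for all $i$ and the columns of $B$ are indexed exactly by the outputs.*

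**Proof.** Let $F_i$ be the matrix with rows $A_1(a_1)\cdots A_i(a_i)$, and let $G_i$ be the matrix with columns $A_{i+1}(a_{i+1})\cdots A_q(a_q)B_Y$. Up to zero columns, $H_i=F_iG_i$. Below, $A_{q+1}(a)$ stands for $B$, and dimension zero is allowed.

First, for $i=1,\dots,q$, let the rows of $R$ be a basis of the span of the rows of all the $A_i(a)$. Write $A_i(a)=A'(a)R$. Replace $A_i(a)$ by $A'(a)$ and $A_{i+1}(a)$ by $RA_{i+1}(a)$. The table is unchanged, and no nonzero vector is now annihilated by all the $A_i(a)$. By induction on $i$, every $F_i$ has full column rank.

Next, for $i=q,\dots,1$, let the columns of $C$ be a basis of the span of the columns of all the $A_{i+1}(a)$. Write $A_{i+1}(a)=CA'(a)$. Replace $A_{i+1}(a)$ by $A'(a)$ and $A_i(a)$ by $A_i(a)C$. This changes $F_i$ to $F_iC$, which still has full column rank, and leaves the other $F_j$ unchanged. By the symmetric induction, every $G_i$ ends with full row rank. Hence $\operatorname{rank}H_i=r_i$.

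Since $F_q$ has full column rank, $Y$ is an output exactly when $B_Y\neq0$. We delete the zero columns. □

We use two kinds of tables of length $q$. For $U\subseteq V_\ell$, define

$$g_q(w,Y)=[w\text{ is frequent and }O(w)=Y],$$

$$c_{q,U}(wa,Y)=[w\text{ is frequent and }O(wa)\cap U=Y].$$

The first describes the frequent words. The second, defined for $q\ge1$, describes the candidates as seen from the nodes of $U$. The procedure in Fig. 2 adds the data nodes to $U$ one at a time.

In the figure, $\otimes$ is the Kronecker product and $e_0$ is the unit row vector of position $0$. The vectors $\eta$ and $\eta_\infty$ are the indicator columns of the finite positions and of $\infty$, respectively.

> **Algorithm Expand-Words$(\ell,\Gamma)$**
>
> 1. Compute $\Gamma_\ell$. Represent $g_0$ by the single column $B_{V_\ell}=(1)$. If $\Gamma_\ell=\emptyset$, return $g_0$.
> 2. For $q=1,\dots,b$, while $g_{q-1}$ has an output, take a copy of its representation and do:
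>
>    (a) For every $a\in\Gamma_\ell$, let $A_q(a)$ be the sum of the columns of $B$. Then replace $B$ by the single column $B_\emptyset=(1)$.
>
>    (b) For each $v\in V_\ell$, do:
>    - Replace $A_1(a)$ by $A_1(a)\otimes(e_0M_v(a))$, and $A_i(a)$ by $A_i(a)\otimes M_v(a)$ for $i\ge2$.
>    - Replace each column $B_Y$ by two columns: $B_Y\otimes\eta$ with index $Y\cup\{v\}$, and $B_Y\otimes\eta_\infty$ with index $Y$.
>    - Apply Reduce.
>
>    (c) Delete the columns with infrequent indices, apply Reduce, and store the result as $g_q$.
> 3. Return $g_0$ and the stored tables.

**Figure 2.** *The levelwise computation of all frequent words*

**Lemma 5.** Expand-Words *returns a representation of every nonzero table $g_q$.*

**Proof.** We use induction on $q$. Since $\sum_Yg_{q-1}(w,Y)=[w\text{ is frequent}]$, Step (a) represents $c_{q,\emptyset}$.

Suppose that $c_{q,U}$ is represented and $v\notin U$. All column indices are subsets of $U$, so the new indices in Step (b) are distinct. By the mixed-product rule for $\otimes$ and Lemma 3(3), the two columns obtained from $B_Y$ give the values

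$$c_{q,U}(wa,Y)\,[v\in O(wa)]\quad\text{and}\quad c_{q,U}(wa,Y)\,[v\notin O(wa)].$$

Thus $c_{q,U\cup\{v\}}$ is represented, and Step (b) ends with $c_{q,V_\ell}$. If $wa$ is frequent then so is $w$, so Step (c) gives $g_q$. Finally, $g_q=0$ whenever $q>b$ or $g_{q-1}=0$. □

### 3.3 Bounding the Dimensions

Without Reduce, each data node would multiply the dimensions by $b+2$. We now show that they remain small. The reason is that every function on $\mathcal J$ is a linear combination of tests that each run at most $d$ of the automata.

**Lemma 6.** *There is a map $\Phi$ from words to $K^\rho$ with the following property. For every function $f:\mathcal J\to K$ and every word $w$, there is a vector $\Psi(f,w)\in K^\rho$ such that*

$$f(O(uw))=\Phi(u)\cdot\Psi(f,w)\qquad\text{for all words }u\text{ with }O(uw)\in\mathcal J .$$

**Proof.** Take $\mathcal B$ from Lemma 2. The coordinates are the pairs $(Z,\pi)$ with $Z\in\mathcal B$ and $\pi:Z\to\{0,\dots,b\}$. There are at most $\rho$ of them, and we pad with zeros. Write $f=\sum_{Z\in\mathcal B}\lambda_Z\chi_Z$, and define

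$$\Phi(u)_{Z,\pi}=[\,pos_v(u)=\pi(v)\text{ for all }v\in Z\,],$$

$$\Psi(f,w)_{Z,\pi}=\lambda_Z\,[\text{for all }v\in Z,\text{ reading }w\text{ from position }\pi(v)\text{ of }v\text{ leads to a finite position}].$$

Fix $Z$. If $pos_v(u)=\infty$ for some $v\in Z$, then $Z$ contributes nothing to the inner product, and $Z\not\subseteq O(uw)$. Otherwise exactly one $\pi$ has $\Phi(u)_{Z,\pi}=1$, and by Lemma 3(3) it contributes $\lambda_Z[Z\subseteq O(uw)]$. Summing over $Z$ proves the claim. □

Lemma 6 says nothing about words whose occurrence sets lie outside $\mathcal J$. The next proof applies it twice, and the first application removes those words.

**Lemma 7.** *Each table $c_{q,U}$ and $g_q$ has at most $m$ outputs, and its cut matrices have rank at most $\rho^2$. The number of outputs and the ranks are also at most $(\#\mathcal F)^2$.*

**Proof.** The claim is trivial for $g_0$. For $q\ge1$, the table $g_q$ is obtained from $c_{q,V_\ell}$ by discarding outputs, so it suffices to consider $c_{q,U}$.

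Every output has the form $O(wa)\cap U$ with $w$ and $a$ frequent. By Lemma 3(2), there are at most $m$ such sets. Hence $\operatorname{rank}H_q\le m\le\rho^2$.

Let $i<q$. By Lemma 3(1), the row of an infrequent word is zero. So consider a frequent row $u$ and a column $(wa,Y)$. Define two functions on $\mathcal J$ by $f_0(X)=[X\text{ is frequent}]$ and $f_Y(X)=[X\cap U=Y]$. Put $\Theta(w)=\Psi(f_0,w)$ if $w$ is frequent, and $\Theta(w)=0$ otherwise. Then

$$[uw\text{ is frequent}]=\Phi(u)\cdot\Theta(w).\tag{2}$$

Indeed, for frequent $w$ this follows from Lemmas 3(2) and 6. For infrequent $w$, both sides vanish by Lemma 3(1).

We claim that

$$c_{q,U}(uwa,Y)=\bigl(\Phi(u)\cdot\Theta(w)\bigr)\,\bigl(\Phi(u)\cdot\Psi(f_Y,wa)\bigr).$$

If $uw$ is infrequent, both sides vanish by (2). Otherwise the first factor is $1$. Since $uw$ and $a$ are frequent, $O(uwa)\in\mathcal J$, and so the second factor is $[O(uwa)\cap U=Y]$ by Lemma 6. This proves the claim.

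The right side is the inner product of $\Phi(u)\otimes\Phi(u)$, which depends only on the row, and $\Theta(w)\otimes\Psi(f_Y,wa)$, which depends only on the column. Hence $\operatorname{rank}H_i\le\rho^2$.

Finally, distinct frequent words give distinct frequent patterns. So there are at most $(\#\mathcal F)^2$ words $wa$ with $w$ and $a$ frequent, and the table has at most that many nonzero entries. □

### 3.4 Analysis of the Algorithm

We can now prove the main result.

**Theorem 8.** *The algorithm* CLASST *solves the occurrence class discovery problem. Its running time and the time per query are bounded by a polynomial in $n$ and $m(b+1)^d$, where $m$ and $d$ are the size and the VC dimension of $\mathcal J$. In particular, they are bounded by both*

$$n^{O(d+1)}\qquad\text{and}\qquad n^{O(1)}\,m^{O(\log(b+2))}.$$

*They are also bounded by a polynomial in $n$ and $\#\mathcal F$.*

**Proof.** *The occurrence sets.* We claim that after $j$ rounds of Step 2, $\Gamma$ consists of the occurrence sets of the frequent patterns of depth at most $j$. This holds for $j=0$. By Lemma 5, the next round produces the sets $O(w)$ for all frequent labels and all frequent words $w$ over $\Gamma$. By (1), each of these is the occurrence set of a frequent pattern of depth at most $j+1$. Conversely, every such pattern yields such a word, because its subtrees are frequent by Lemma 1.

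Each value of $\Gamma$ determines the next, and $\Gamma=\mathcal C$ for $j\ge n$. So the loop stops within $n+1$ rounds, with $\Gamma=\mathcal C$.

*Counting.* Let $X\in\mathcal C$, and use the tables of the common label of the nodes of $X$. Classifying patterns by the occurrence sets and sizes of their subtrees gives

$$N(X,k)=\sum_{q=0}^{b}\ \sum_{a_1,\dots,a_q}\ \sum_{k_1+\dots+k_q=k-1}g_q(a_1\cdots a_q,X)\prod_{i=1}^qN(a_i,k_i).\tag{3}$$

Take the representation of $g_q$ over $GF(p)$, and form the polynomial matrices

$$\hat A_i=\sum_{a}\sum_{k'<k}N(a,k')\,z^{k'}A_i(a).$$

Modulo $p$, the $q$-th term of (3) is the coefficient of $z^{k-1}$ in $\hat A_1\cdots\hat A_qB_X$. It is zero if $X$ is not an output of $g_q$. We can therefore compute all residues for $k=1,\dots,n$ in turn. By Lemma 1 every count is less than $2^n$, and the product of the first $n$ primes is at least $2^n$. The Chinese remainder theorem gives the exact values.

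*Queries.* Order the patterns counted by (3) first by $q$, then lexicographically by the pairs $(a_1,k_1),\dots,(a_q,k_q)$, and then lexicographically by the ranks of their subtrees. To count those with given $q$ and given first $t$ pairs, replace $\hat A_i$ by $N(a_i,k_i)z^{k_i}A_i(a_i)$ for $i\le t$.

By subtracting these counts from the requested rank, we determine $q$ and then the pairs one at a time. The remaining rank, written in the mixed radix $N(a_1,k_1),\dots,N(a_q,k_q)$, gives the ranks of the subtrees. We recurse on them, making one call per node of the answer.

*Time.* There are $O(n^2)$ calls of Expand-Words, and each applies Reduce $O(n^2)$ times. The alphabet has at most $\#\mathcal C\le\min(m,\#\mathcal F)$ letters. By Lemmas 4 and 7, at all times $r_i\le(b+2)\rho^2$ and $B$ has at most $2m$ columns. The same bounds hold with $(\#\mathcal F)^2$ in place of $\rho^2$ and $m$. The primes have $O(\log n)$ bits, and counting and queries take time polynomial in $n$ and the size of the stored representations.

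The two displayed bounds follow from $m\le(n+1)^d$ and $(b+1)^d\le m^{\log_2(b+1)}$. □

**Document counts and embedded patterns.** Suppose that $D$ consists of documents under a common root, and call a node set frequent if it meets at least $\tau\ge1$ documents. Lemmas 1 and 3 remain true, and hence so does Theorem 8. The parameters $m$ and $d$ still refer to sets of nodes.

With this notion of frequency, the theorem also holds for ordered tree inclusion [18], with $n$ in place of $b$. In (1), the nodes $v_i$ become proper descendants of $v$, each entirely to the left of the next. Number the proper descendants of $v$ in preorder. Lemma 3(3) then says that $pos_v(ua)$ is the least $j$ such that the whole subtree of some node of $a$ lies at the numbers $pos_v(u)+1,\dots,j$. Nothing else changes.

### 3.5 Optimal Patterns and Learning

**Corollary 9.** *Let $\psi(X,k)$ be any score computable in polynomial time. Within the time bounds of Theorem 8, one can find a frequent pattern $T$ that maximizes $\psi(Occ(T),|T|)$, and count the frequent patterns of each size and frequency.*

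**Proof.** Evaluate $\psi$ on the at most $mn$ pairs $(X,k)$ with $X\in\mathcal C$ and $N(X,k)>0$, and query a best pair. The counts are sums of the $N(X,k)$. □

No convexity or monotonicity of $\psi$ is needed. For example, we obtain a largest frequent pattern, or a smallest frequent pattern of maximum information gain.

For learning, say that a pattern *accepts* a tree if it occurs at the root. A set $\mathcal X$ of trees is a *domain* if it contains, with each tree, the whole subtree below each of its nodes.

**Corollary 10.** *Let $\mathcal X$ be a domain on which the sets accepted by patterns have finite VC dimension $d_0$. Given positive and negative examples from $\mathcal X$, a pattern with the fewest errors can be found in polynomial time, with exponent $O(d_0+1)$.*

**Proof.** Let $D$ consist of the examples under a root with a new label, and let $\sigma=1/n$. An occurrence set that contains this root is a singleton. So a shattered set of two or more nodes avoids the root, and the subtrees below its nodes form a shattered subset of $\mathcal X$ of the same size. Hence $d\le\max(d_0,1)$. Apply Corollary 9, and compare its answer with a pattern larger than $D$, which accepts no example. □

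For a class of finite VC dimension, minimizing the errors on a sample of size polynomial in $1/\varepsilon$ and $\log(1/\delta)$ is an agnostic PAC learner [12]. For infinite dimension, no sample size depending only on $\varepsilon$ and $\delta$ suffices [5]. Thus, on any domain, if tree patterns are learnable from such samples at all, then they are learnable by patterns in polynomial time.

### 3.6 An Example

For a string $s$, let $\mathtt{seq}(s)$ be a node labeled $\mathtt{seq}$ whose children are leaves that spell $s$. Put

$$D(s_1,\dots,s_k)=\mathtt{root}(\mathtt{seq}(s_1),\dots,\mathtt{seq}(s_k)),$$

where $\mathtt{root}$ and $\mathtt{seq}$ are not letters of the strings. The patterns that occur at the node of $s_i$ are exactly the $\mathtt{seq}(w)$ with $w$ a subsequence of $s_i$.

Over the letters $x_1,\dots,x_k,y$, define

$$t_i=x_1\cdots x_{i-1}x_{i+1}\cdots x_k\,y\,x_1\cdots x_k\,y,\qquad s_i=t_it_{i-1}\cdots t_1,$$

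and take $D=D(s_1,\dots,s_k)$ with $\sigma=1/n$. Since $s_{i-1}$ is a suffix of $s_i$, the occurrence sets with any one root label form a chain. Hence $d=1$, and CLASST runs in polynomial time.

On the other hand, for $I\subseteq\{1,\dots,k\}$ let $u_I$ list the letters $x_i$ with $i\in I$ in order, followed by $y$. Suppose that $i\in I\setminus I'$, and let $w$ be the part of $s_i$ after its first $y$. Then $u_{I'}w$ is a subsequence of $s_i$, but $u_Iw$ is not.

So the $2^k$ patterns $\mathtt{seq}(u_I)$ have one occurrence set but behave differently under expansion. A search that merges patterns only when they behave identically must keep all of them apart. Linear representations avoid this because they can subtract. For instance, $[w\text{ is a subsequence of }s_i]-[w\text{ is a subsequence of }s_{i-1}]$ is the indicator of one class.

## 4 Lower Bounds

All bounds in this section concern the question of whether a given frequent set $X$ is the occurrence set of some pattern. This is the special case of optimal pattern discovery that asks for zero error, with the nodes of $X$ positive and all others negative. A list of $\mathcal C$ answers it at once.

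### 4.1 A Common Construction

Let an alphabet $\Sigma$ be divided into nonempty *blocks* $\Sigma_1,\dots,\Sigma_t$, with $t\ge2$. Let the string $z_j$ list the letters of $\Sigma_j$ once each, and put

$$P=z_1z_2\cdots z_t,\qquad Q=(z_2z_1)(z_3z_2)\cdots(z_tz_{t-1}).$$

**Lemma 11.** *A subsequence $w$ of $P$ fails to be a subsequence of $Q$ if and only if it contains a letter of every block.*

**Proof.** If $w$ misses $\Sigma_j$, place its letters from $\Sigma_i$ in the $i$-th bracket for $i<j$, and in the $(i-1)$-st bracket for $i>j$. Otherwise $w$ has a subsequence $x_1\cdots x_t$ with $x_i\in\Sigma_i$. No bracket contains $x_ix_{i+1}$ as a subsequence, so $t$ brackets would be needed. □

### 4.2 Optimality of the Exponent

By the sparsification lemma [14], ETH implies that for some $\delta>0$, the satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $O(2^{\delta\mu})$. The next proof tests equality with two strings in opposite orders, a device familiar from hardness proofs for longest common subsequences [6].

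**Theorem 12.** *Assume ETH, and let $\sigma=1/n$. Even for data trees of depth 3, whether a given set is an occurrence set cannot be decided in time $f(d)(nm)^{o(d)}$ for any function $f$, nor in time $(nm)^{o(\log(nm))}$.*

**Proof.** Divide the $\mu$ clauses of a formula into $k\ge3$ groups of at most $\lceil\mu/k\rceil$ clauses. Let $W_i$ be the set of assignments to the variables of group $i$ that satisfy that group. Then $\#W_i\le L$, where $L=8^{\lceil\mu/k\rceil}$.

For each pair $i<j$, form a block with one letter $(i,\alpha,j,\beta)$ for each $\alpha\in W_i$ and $\beta\in W_j$ that agree on their common variables. If some block is empty, the formula is unsatisfiable. Otherwise define $P$ and $Q$ as above.

Let $P[i,\alpha]$ be $P$ without the letters that give group $i$ an assignment other than $\alpha$. Let $P_i^+$ concatenate the strings $P[i,\alpha]$ in a fixed order of $W_i$, and let $P_i^-$ concatenate them in the opposite order. Take

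$$D=D(P,P_1^+,P_1^-,\dots,P_k^+,P_k^-,Q),$$

and let $X$ consist of all $\mathtt{seq}$-nodes except that of $Q$.

A satisfying assignment selects one letter from each block. The resulting word $w$ is a subsequence of $P$ and, for each $i$, of one string $P[i,\alpha]$. By Lemma 11, $Occ(\mathtt{seq}(w))=X$.

Conversely, suppose that $Occ(\mathtt{seq}(w))=X$. Then $w$ has a letter from every block. Suppose that one letter of $w$ gives group $i$ the assignment $\alpha$, and a later one gives it $\alpha'$. The string $P_i^+$ forces $\alpha\le\alpha'$, and $P_i^-$ forces $\alpha\ge\alpha'$. So each group receives a single assignment. These assignments agree pairwise, and together they satisfy the formula.

We have $n=O(k^3L^3)$. Each label other than $\mathtt{seq}$ has only one nonempty occurrence set, and all nodes of a shattered set have the same label. Therefore $m\le2^{2k+2}+n$ and $d\le2k+2$.

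For constant $k$, we get $nm=O(2^{18\mu/k})$. The first time bound would then be $O(2^{\delta\mu})$ for a sufficiently large constant $k$. For $k=\lceil\sqrt\mu\rceil$, we get $nm=2^{O(\sqrt\mu)}$, and the second bound would be $2^{o(\mu)}$. Both contradict ETH. □

### 4.3 Joins and Rightmost Expansions

The candidates examined by FREQT are the *rightmost expansions* of frequent patterns, obtained by adding a last child to a node on the rightmost path. One might hope to define $m$ and $d$ by these candidates, or by the frequent patterns alone. Unless P = NP, Theorem 8 would then be false.

**Theorem 13.** *Given $D$, $\sigma$ and $X$, it is NP-hard to decide whether $X\in\mathcal C$. This holds even if $D$ has depth 3 and the frequent patterns and their rightmost expansions together have $O(n)$ occurrence sets, of VC dimension at most 6.*

**Proof.** Take a 3-CNF formula with at least two clauses. Let the block $\Sigma_j$ have one letter for each literal occurrence in clause $j$. Two letters *conflict* if their literals are complementary.

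For a letter $x$, let $P_x$ be $P$ without $x$, and let $P'_x$ be $P_x$ without the letters that conflict with $x$. Put $R_x=P'_x\,x\,P_xP_x$. Build $D$ from two copies of $P$, two copies of each $R_x$, and one copy of $Q$. Let $X$ consist of all $\mathtt{seq}$-nodes except that of $Q$, and let $\sigma=\#X/n$. Because of the duplication, $\mathtt{seq}(w)$ is frequent exactly when it occurs at every node of $X$.

Let $w$ be a subsequence of $P$. If $w$ does not contain $x$, it is a subsequence of $P_x$. If $w=uxu'$, then $w$ is a subsequence of $R_x$ exactly when no letter of $u$ conflicts with $x$, and in that case it is a subsequence of $P'_xxP_x$. Hence the frequent patterns $\mathtt{seq}(w)$ correspond to the conflict-free subsequences of $P$. By Lemma 11, $X\in\mathcal C$ exactly when the formula is satisfiable.

A rightmost expansion of such a pattern either occurs nowhere or is $\mathtt{seq}(wy)$ for a letter $y$. For $x\ne y$, the last factor $P_x$ makes $wy$ a subsequence of $R_x$. So the occurrence set omits at most five $\mathtt{seq}$-nodes, all belonging to $Q$, $P$ or $R_y$. There are at most $8\,\#\Sigma$ such sets, including those of the frequent patterns $\mathtt{seq}(w)$. None of them has a singleton trace on seven $\mathtt{seq}$-nodes.

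All other frequent patterns are single nodes labeled by letters, and their expansions occur nowhere. This proves the bounds on the family. □

### 4.4 Unordered Trees

Finally, the order of siblings is essential.

**Theorem 14.** *If matching need not preserve the order of siblings, then it is NP-hard to decide whether a given set is an occurrence set. This holds even if $D$ has depth 4 and the family of all occurrence sets has $O(n)$ members and VC dimension at most 5.*

**Proof.** We reduce from three-dimensional matching [16]. Let $\Sigma\subseteq W_1\times W_2\times W_3$, where the $W_i$ are disjoint sets of size $q\ge2$. For an element $x$, let $E_x$ be a node labeled $\mathtt{elem}$ with one leaf for each triple containing $x$, labeled by that triple. Let $E_*$ be such a node with one leaf for every triple.

The root of $D$ has four children $v_1,\dots,v_4$, labeled $\mathtt{seq}$. For $i\le3$, the subtrees of $v_i$ are the $E_x$ with $x\in W_i$. The subtrees of $v_4$ are $q-1$ copies of $E_*$ and one childless $\mathtt{elem}$-node. Let $X=\{v_1,v_2,v_3\}$.

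A pattern that occurs at $v_1$ has at most $q$ subtrees, and the leaves below any one of its $\mathtt{elem}$-nodes have distinct labels. It fails to occur at $v_4$ exactly when it has $q$ subtrees and each contains a triple. If its occurrence set is $X$, choose one triple from each subtree. The subtrees map to different children of $v_i$ for each $i\le3$, so the chosen triples form a perfect matching. Conversely, a perfect matching gives such a pattern.

Consider a pattern with root $\mathtt{elem}$ that contains a triple $y$ and occurs in $D$. Its occurrence set consists of all copies of $E_*$ and some of the three nodes $E_x$ with $x\in y$. Hence there are $O(n)$ occurrence sets in all.

A shattered set of $\mathtt{elem}$-nodes contains at most one copy of $E_*$, since no pattern separates two copies. Its proper traces therefore have at most four nodes, so it has at most five nodes. A shattered set with any other label has at most four nodes. □

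## 5 Conclusion

We showed that optimal discovery and exact counting of frequent ordered tree patterns take polynomial time when the occurrence sets of joins of frequent patterns have bounded VC dimension. Without a frequency threshold, the distinct occurrence sets can be listed in output-quasi-polynomial time. Under ETH, the exponents in both statements are optimal up to constant factors.

These results are theoretical. We have not implemented the algorithm, and $d$ can be large on real data. The actual cost is governed by the ranks of the cut matrices, for which Lemma 7 gives only upper bounds, so it would be useful to measure these ranks on XML collections. It also remains open whether the same time bounds can be achieved in space polynomial in $n$ and $m$.
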